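# Beyond local unambiguity: canonical grammars and strong learning of PCFGs up to finite-state recoding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what all the grammars for a given distribution over strings have in common. We answer this for probabilistic context-free grammars in which every centre-embedding passes through an anchored nonterminal, with no restriction on ambiguity or on the length of productions. Every such distribution has a canonical weighted grammar, built from finitely many contexts, whose nonterminals are weighted regular expressions over the nonterminals of *any* grammar for that distribution. For almost all parameter values the target grammar has this property too. The strings therefore determine its nonterminals up to finite-state recoding, and we give an estimator that is consistent in this sense.

**Keywords:** context-free grammars; strong learning; canonical grammars; identifiability; formal power series.

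## 1. Introduction

Clark and Fijalkow (2020) showed that some probabilistic context-free grammars (PCFGs) can be strongly learned: from strings alone, the learner recovers the grammar that produced them. Clark (2021) extended their result beyond Chomsky normal form. In both papers every nonterminal other than the start symbol needs an *anchor*, a word that it alone produces (Stratos et al., 2016). The grammar must also be locally unambiguous, and must contain or derive every production that is valid for its language. Clark expects these further conditions to be undecidable. He also suggests that anchoring some of the nonterminals should be enough, with the anchors acting as scaffolding for the rest.

Behind these algorithms lies a more basic question: how much of a grammar is forced by its distribution? For weighted automata the answer is classical. There is a minimal automaton, unique up to a linear change of basis, and its states are linear combinations of the states of any equivalent automaton (Schützenberger, 1961). We prove a context-free counterpart, in which weighted regular expressions take the place of linear combinations.

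Our only structural assumption is that every centre-embedding passes through a nonterminal that is anchored, or that satisfies a weaker linear condition. One anchor can be enough. We call such grammars *scaffolded*, and prove three things about them.

- For all parameter values, the distribution has a least grammar, defined by finitely many contexts (Theorem 9). For fully anchored grammars, contexts of polynomial length suffice.
- Outside the zero set of a computable polynomial, the target is itself a least grammar (Theorem 12). Every grammar with the same distribution, however large and whether anchored or not, then defines each target nonterminal by a weighted regular expression.
- A single estimator learns all these targets up to finite-state recoding (Theorem 13).

Canonical grammars have been constructed for restricted classes of unweighted languages (Clark, 2013, 2015; Kuriyama, 2026). The closest idea to ours is due to Kanazawa and Yoshinaka (2023), who learn unweighted grammars on the assumption that the nonterminals can be represented by extended regular expressions over quotients of the language. Here a weighted form of that assumption is a conclusion. Hsu et al. (2012) study identifiability inside a fixed parametric family, whereas we compare the target with grammars of every size and format.

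Recoding is weaker than isomorphism. Section 6 shows that isomorphism is unattainable in this class, and that the exceptional parameter values are real. Unlike Clark's, our estimator is not efficient.

## 2. Technical Preliminaries

Let $\Sigma$ be an alphabet of $n$ terminals, and write $1$ for the empty string. Let $K$ be a subfield of $\mathbb R$ containing the weights under discussion; by default $K=\mathbb R$. A *series* is a function $g:\Sigma^*\to K$, written $\sum_u g(u)u$. Series form a ring $\mathbb A$ under concatenation, and $\mathfrak m$ is the ideal of those with $g(1)=0$.

The *quotients* of $g$ are defined by $(l^{-1}gr^{-1})(u)=g(lur)$. They act entrywise on matrices, and for $a\in\Sigma$
$$a^{-1}(XY)=(a^{-1}X)Y+X(1)(a^{-1}Y),\qquad a^{-1}(X^{-1})=-X(1)^{-1}(a^{-1}X)X^{-1}.\tag{1}$$
Right quotients obey the mirror images of these rules.

For $T\subseteq\mathbb A$, let $\mathrm{Rat}(T)$ be the least $K$-subalgebra that contains $T$ and the inverse of each of its members with nonzero constant term. Since $(1-g)^{-1}=g^*$, this is the set of values of weighted regular expressions over $T$. By Gaussian elimination, a square matrix over $\mathrm{Rat}(T)$ with invertible constant term has its inverse over $\mathrm{Rat}(T)$.

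The *rank* of $g$ is the dimension of the span of its left quotients, or equally of its right quotients. It is finite exactly when $g\in\mathrm{Rat}(\Sigma)$, and then the two-sided quotients also span a finite-dimensional space (Berstel and Reutenauer, 2011). Suppose $k$ matrices have at most $D$ rows and columns, and entries of rank at most $s$. By (1), the entries of their product have rank at most $kD^2s$, and those of the inverse of any one of them have rank at most $D^2s+D$.

A *frame* is a tuple $y=(y_1,\dots,y_n)$ of members of $\mathfrak m$ with linearly independent linear parts. Solving degree by degree shows that every series has a unique expansion in the monomials $y^\alpha$. A frame can thus be used as a new alphabet, giving $y$-coefficients, $y$-quotients and $y$-rank.

### 2.1. Weighted CFGs

A *weighted grammar* $G$ has nonterminals $V$, a start symbol $S$, and finitely many productions $A\to\alpha$ with $\alpha\in(V\cup\Sigma)^+$. Each production has a weight $\theta(A\to\alpha)\in K$, possibly negative. A production is *lexical* if $\alpha\in\Sigma$.

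We require that the matrix of unary weights $\theta(A\to B)$ does not have eigenvalue $1$. Then, by induction on length, there are unique *inside series* $F_A\in\mathfrak m$ with
$$F_A=\sum_{A\to\alpha}\theta(A\to\alpha)F^\alpha .$$
Here $F^\alpha$ is the product of the series of the symbols of $\alpha$, and $F_a=a$. We say that $G$ is a grammar *for* $F_S$.

In a PCFG the weights are positive and sum to one for each left hand side, and every nonterminal occurs in some derivation of a terminal string. The unary matrix then has spectral radius below one, and $F_A(u)$ is the probability that $A$ derives $u$. We write $\mathbb P$ for $F_S$.

## 3. Distributional learning

Distributional learners describe nonterminals through the contexts $l\square r$ in which strings occur (Clark and Yoshinaka, 2016). In the probabilistic setting, a context gives us the observable series $l^{-1}\mathbb Pr^{-1}$.

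**Definition 1** *For a weighted grammar $G$, let $\mathcal R(G)=\mathrm{Rat}(\Sigma\cup\{F_A: A\in V\})$. For a series $\mathbb P$, let*
$$\mathcal R_{i,j}=\mathrm{Rat}\big(\Sigma\cup\{l^{-1}\mathbb Pr^{-1}:|l|\le i,\ |r|\le j\}\big),\qquad \mathcal R(\mathbb P)=\bigcup_{i,j}\mathcal R_{i,j}.$$

By (1), a left quotient by a terminal maps $\mathcal R_{i,j}$ into $\mathcal R_{i+1,j}$, and a right quotient maps it into $\mathcal R_{i,j+1}$.

**Lemma 2** *If $G$ is any weighted grammar for $\mathbb P$, then $\mathcal R(G)$ is closed under quotients. Hence $\mathcal R(\mathbb P)\subseteq\mathcal R(G)$.*

**Proof** This is the left-corner transform (Rosenkrantz and Lewis, 1970). We have
$$a^{-1}F_A=\sum_{A\to X\gamma}\theta(A\to X\gamma)\,(a^{-1}F_X)F^\gamma .$$
So the row $v=(a^{-1}F_A)_A$ satisfies $v=u+vY$, where $u$ and $Y$ are over $\mathcal R(G)$ and $Y(1)$ is the transposed unary matrix. Thus $v=u(I-Y)^{-1}$ is over $\mathcal R(G)$, and (1) extends this to the whole algebra. Right quotients are symmetric. ■

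**Definition 3** *Two grammars for the same series are* recodings *of each other if $\mathcal R(G)=\mathcal R(G')$. A grammar $G$ for $\mathbb P$ is* transparent *if $\mathcal R(G)=\mathcal R(\mathbb P)$.*

By Lemma 2, a transparent grammar is least among all grammars for $\mathbb P$, and any two transparent ones are recodings of each other. The difficulty is to show that one exists. The algebra $\mathcal R(\mathbb P)$ is defined by infinitely many contexts, and noncommutative subalgebras need not be finitely generated.

We also need series over contexts. They form a ring $\mathbb X$ under the product $(l\square r)(l'\square r')=ll'\square r'r$. Let $\mathbb X_0$ be the subring of finite sums of terms $g\square h$ with $g,h\in\mathbb A$. As a vector space it is $\mathbb A\otimes_K\mathbb A$. Define
$$\partial_a g=\sum_{l,r}g(lar)\,l\square r,$$
and let $\partial g$ be the row $(\partial_ag)_{a\in\Sigma}$. Then $\partial(gh)=(\square h)\partial g+(g\square)\partial h$.

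Using a frame $y$ as the alphabet gives a row $\partial^yg$ in the same way. Let $J$ be the matrix with rows $\partial^ya$, for $a\in\Sigma$. This is the noncommutative Jacobian of Dicks and Lewin (1982), which Augat (2019) applies to algebraic series. Its constant term is invertible, and
$$\partial^y g=(\partial g)J.\tag{2}$$
Indeed, both sides obey the product rule, agree on $\Sigma$, and commute with coefficientwise limits.

Put $z_i=\square y_i$ and identify $g$ with $g\square$. Then $\mathbb X=\mathbb A\langle\langle z\rangle\rangle$, where the $z_i$ commute with $\mathbb A$ but not with each other. An element belongs to $\mathbb X_0$ exactly when its $z$-coefficients span a finite-dimensional space over $K$. Given matrices $M_1,\dots,M_n$, we write $M(z)=\sum_iz_iM_i$, and $M_\alpha$ for the product along a string $\alpha$ of indices.

## 4. Structural Conditions and Canonical Grammars

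For a nonterminal $A$ of a PCFG, let $\ell_A=\sum_a\theta(A\to a)\,a$ be its lexical part, and let $t_A$ be the total probability of its other productions. Define $Q_A$ by
$$F_A=\ell_A+t_AQ_A,$$
with $Q_A=0$ when $t_A=0$.

**Definition 4** *A nonterminal $A$ is* separated *if $\ell_A$ is not a linear combination of the other $\ell_B$ and the terminals that occur in nonlexical productions. A PCFG is* scaffolded *if every derivation $B\Rightarrow^*\beta B\gamma$ with $\beta$ and $\gamma$ nonempty rewrites some separated nonterminal. A CFG is scaffolded if this holds when its free parameters are algebraically independent.*

Every anchored nonterminal is separated. So all the grammars of Clark (2021) are scaffolded, whatever the bound on production length. The condition is checked by linear algebra and a graph search.

Fix a scaffolded PCFG $G$, and let $V_0$ be its set of separated nonterminals. Four lemmas lead to Theorem 9.

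**Lemma 5** *There is a frame $y$, consisting of the series $y_A=F_A$ for $A\in V_0$ and some linear forms in $\Sigma$, such that $\mathcal R(G)=\mathrm{Rat}(y)$.*

**Proof** Let $Z$ be the span of the $\ell_B$ with $B\notin V_0$ and the terminals in nonlexical productions. The $\ell_A$ with $A\in V_0$ are independent modulo $Z$. Choose a basis of $Z$ among its generators, and extend it by terminals to a basis of a complement of their span. These forms and the $F_A$ with $A\in V_0$ make up $y$.

On $V\setminus V_0$, draw an edge from $B$ to each nonterminal in its right hand sides, and consider a strongly connected component. In the productions of its members, either members occur only in last position or they occur only in first position. Otherwise we could build a self-embedding without rewriting $V_0$ (cf. Chomsky, 1959).

The vector of inside series of the component therefore satisfies $F=b+XF$ or $F=b+FX$. By induction over the components, $b$ and $X$ are over $\mathrm{Rat}(y)$. Up to transposition, $X(1)$ is a principal submatrix of the unary matrix, so $I-X$ is invertible. Hence every $F_B$ with $B\notin V_0$, and every $Q_A$, lies in $\mathrm{Rat}(y)$.

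It follows that each $\ell_A=y_A-t_AQ_A$ with $A\in V_0$ lies in $\mathrm{Rat}(y)$, and so does every terminal. Comparing linear parts shows that $y$ is a frame. ■

Let $\mathcal W$ be the span of the two-sided $y$-quotients of $\mathbb P$, the $y_i$, and the $Q_A$ with $A\in V_0$. It contains $1$ and $\Sigma$, and has finite dimension $N$. Put $D=nN$.

If every nonterminal that occurs in a right hand side is separated, then $N$ is at most $n+1$ plus the number of substrings of right hand sides. In general, $N$ measures the size of an automaton for the unseparated part of the grammar.

Expand $\partial\mathbb P=\sum_\alpha C_\alpha z^\alpha$, where the $C_\alpha$ are rows over $\mathbb A$. The change of basis between strings and $y$-monomials is triangular with respect to length. Therefore
$$\mathrm{span}_K\{\text{entries of }C_\alpha:|\alpha|\le j\}=\mathrm{span}_K\{\mathbb Pr^{-1}:1\le|r|\le j+1\}.\tag{3}$$
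Informally, $C_\alpha$ collects the prefixes that leave $\alpha$ on a parser's stack, and (3) says that it is observable. The next lemma says that it is computed by a finite automaton whose weights are series.

**Lemma 6** *There are a row $\lambda$, $D\times D$ matrices $M_i$ and a matrix $B$, all over $\mathcal R(G)$, such that $C_\alpha=\lambda M_\alpha B$. Their entries have $y$-rank polynomial in $D$.*

**Proof** Take a basis $w_1=1,w_2,\dots,w_N$ of $\mathcal W$. Let $W$ be the $D\times n$ matrix obtained by stacking the blocks $(\square w_j)I_n$. Since $\mathcal W$ is closed under right $y$-quotients,
$$W=\rho+\mu(z)W$$
for scalar matrices $\rho$ and $\mu_i$.

For $g\in\mathcal W$, closure under quotients on both sides puts each entry of $\partial^yg$ in $\mathcal W\otimes\mathcal W$. So $\partial^y\mathbb P=\lambda W$ and $J=LW$, with $\lambda$ and $L$ over $\mathcal W$. The matrix $L\rho$ has the same constant term as $J$, so it is invertible. Put
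$$H=WJ^{-1},\qquad B=\rho(L\rho)^{-1},\qquad M_i=\mu_i-BL\mu_i .$$

From $J=L\rho+L\mu(z)W$ we get $J^{-1}=(L\rho)^{-1}(I-L\mu(z)H)$. Substituting this in $H=\rho J^{-1}+\mu(z)H$, and using (2), gives
$$H=B+M(z)H,\qquad \partial\mathbb P=\lambda H.\tag{4}$$
Thus $\partial\mathbb P=\lambda(I-M(z))^{-1}B$, as required. The rank bounds follow from Section 2. ■

The weights of this automaton involve hidden nonterminals. We will replace them by observable ones, using a quantitative variant of the argument behind the inertia theorem for power series (Cohn, 2006).

Call a matrix over $\mathbb A$ *split* if its constant term has independent rows, and call the left $\mathbb A$-module spanned by its rows a *summand*. A split matrix can be completed by scalar rows to an invertible matrix. Taking the last columns of the inverse shows that every summand has the form $\{p:p\Xi=0\}$. If one summand properly contains another, its space of constant terms is strictly larger.

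Given a $K$-space $\mathcal P_0$ of rows of length $D$, let $\mathcal P_{j+1}$ be spanned by $\mathcal P_j$ and the rows $a^{-1}p$, where $a\in\Sigma$, $p\in\mathcal P_j$ and $p(1)=0$. By (1),
$$(a^{-1}p)X=a^{-1}(pX)\quad\text{whenever }p(1)=0.\tag{5}$$
Put $\mathcal P=\bigcup_j\mathcal P_j$. The *hull* of $\mathcal P_0$ is the module $\mathbb A\mathcal P$.

**Lemma 7**

*(a) The hull is a summand. It is spanned by any rows of $\mathcal P$ whose constant terms form a basis of $\mathcal P(1)$. If $\mathcal P_0X=0$, then the whole hull annihilates $X$.*

*(b) Suppose $\mathcal P_0$ lies in an $s$-dimensional space $\mathcal E$ closed under left $y$-quotients. Then $\mathcal P_s(1)=\mathcal P(1)$, and the hull is also spanned by a split matrix with rows in $\mathcal E$.*

*(c) Given initial rows and $D\times D$ matrices $M_i$, one can add at most $D$ rows $pM_\alpha$, with $p$ initial and $|\alpha|\le D$, so that the hull of their span is closed under right multiplication by every $M_i$.*

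**Proof** (a) Let $U$ consist of such rows. Each $p\in\mathcal P$ can be written $cU+\sum_aa\,p_a$, with $c$ scalar and $p_a\in\mathcal P$. Iterating gives $p=gU$ for a row $g$ of series. The last claim follows from (5).

(b) Put $\mathcal N_j=\mathbb A\mathcal P_j$, so that $\mathcal N_j=\mathcal P_j+\mathfrak m\mathcal N_j$. For a module $\mathcal N'$, a row $p$ with $p(1)=0$ lies in $\mathfrak m\mathcal N'$ exactly when every $a^{-1}p$ lies in $\mathcal N'$. Hence $\mathcal N_{j+1}$ is the least module $\mathcal N'\supseteq\mathcal N_j$ such that $\mathfrak m\mathcal N'$ contains all rows of $\mathcal N_j$ with zero constant term.

This description does not mention the alphabet. So the construction with $y$-quotients gives the same modules $\mathcal N_j$, and the same spaces of constant terms. That construction stays inside $\mathcal E$ and is stationary after $s$ steps. Now apply (a) in the frame $y$.

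(c) While some chosen row times some $M_i$ lies outside the current hull, add that product. The space of constant terms grows each time, so there are at most $D$ additions. Write the final hull as $\{p:p\Xi=0\}$. The chosen rows annihilate each $M_i\Xi$, and by (a) so does the hull. ■

The mirror image of the lemma holds for columns and right quotients.

**Lemma 8** *For some $e$ polynomial in $D$, every right quotient $\mathbb Pr^{-1}$ lies in $\mathcal R_{e,e}$.*

**Proof** Apply Lemma 7(c) to $\lambda$ and the $M_i$, and let $\mathcal P_0$ be the span of the chosen rows. By Lemma 6 and the rank bounds, part (b) applies with $s$ polynomial in $D$. Let $U$ be a split matrix with rows in $\mathcal P_s$ that spans the hull. Write
$$\lambda=\lambda'U,\qquad UM_i=M_i'U,\qquad B'=UB .$$
Then $C_\alpha=\lambda'M'_\alpha B'$. By (3), (5) and induction on $j$, the row $pM_\beta B$ is over $\mathcal R_{j,D+|\beta|+1}$ for every $p\in\mathcal P_j$. In particular,
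$$M'_\beta B'=UM_\beta B\ \text{ is over }\ \mathcal R_{s,D+|\beta|+1}.\tag{6}$$

Next apply the mirror image of (c) to the columns of $B'$ and the $M_i'$. This gives spaces of columns $\mathcal Q_0\subseteq\mathcal Q_1\subseteq\cdots$.

We claim that their constant terms are stationary from some $s'$ polynomial in $D$. By (b), $U=XU_y$, where $X$ is invertible and the entries of $U_y$ have $y$-rank at most $s$. The construction of the $\mathcal Q_j$ commutes with left multiplication by $X$. So it suffices to apply the mirror image of (b) to the corresponding columns of the matrices $U_yM_\beta B$. There are at most $n+D$ of these, and their entries have polynomial $y$-rank. This proves the claim.

Let $U'$ consist of columns of $\mathcal Q_{s'}$ that have independent constant terms and span the hull. Write
$$B'=U'B'',\qquad M_i'U'=U'M_i'',\qquad \lambda''=\lambda'U' .$$
Then $C_\alpha=\lambda''M''_\alpha B''$.

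For $q\in\mathcal Q_0$, the entries of $q$, $M_i'q$ and $\lambda'q$ lie in $\mathcal R_{s,2D+2}$, by (3) and (6). By the mirror image of (5), for $q\in\mathcal Q_j$ they lie in $\mathcal R_{s,2D+2+j}$. Put $e=\max(s,2D+2+s')$. Then $U'$, $M_i'U'$, $B'$ and $\lambda''$ are over $\mathcal R_{e,e}$.

Some maximal square submatrix of $U'$ has invertible constant term, so $U'$ has a left inverse over $\mathcal R_{e,e}$. Therefore $B''$ and the $M_i''$ are over $\mathcal R_{e,e}$, and so is every $C_\alpha$. The lemma follows by (3). ■

**Theorem 9** *Let $\mathbb P$ be generated by a scaffolded PCFG. Then $\mathcal R(\mathbb P)=\mathcal R_{k,k}$ for some $k$ polynomial in $n$ and $N$, and $\mathbb P$ has a transparent weighted grammar $G_{\mathbb P}$. Consequently*
$$\mathcal R(G_{\mathbb P})=\mathcal R(\mathbb P)=\bigcap_{G'}\mathcal R(G'),$$
*where $G'$ ranges over all weighted grammars for $\mathbb P$.*

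**Proof** Apply Lemma 8 to the grammar and to its reversal. We obtain $e$ such that all left quotients and all right quotients of $\mathbb P$ lie in $\mathcal R_{e,e}$.

If $|l|\le e$, then $l^{-1}(\mathbb Pr^{-1})\in\mathcal R_{2e,e}$ for every $r$. Thus $\mathcal R_{e,j}\subseteq\mathcal R_{2e,e}$ for every $j$. For arbitrary $l$ and $r$ we now have
$$(l^{-1}\mathbb P)r^{-1}\in\mathcal R_{e,e+|r|}\subseteq\mathcal R_{2e,e}.$$
So we can take $k=2e$.

For each context $\kappa=l\square r$ with $|l|,|r|\le k$, introduce a nonterminal $[\kappa]$, intended to generate $s_\kappa=l^{-1}\mathbb Pr^{-1}-\mathbb P(lr)$. We have $s_\kappa=\sum_aa\,(a^{-1}s_\kappa)$. By the first part, each $a^{-1}s_\kappa$ is the value of a finite-rank series over the terminals and the new symbols.

Let $g_1,g_2,\dots$ be a finite basis for the left quotients of these series, and introduce a nonterminal $Y_j$ for $g_j-g_j(1)$. Expanding each series by its first symbol gives weighted productions
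$$[\kappa]\to a,\qquad[\kappa]\to aY_j,\qquad Y_j\to X,\qquad Y_j\to XY_{j'},$$
where $X$ is a terminal or a context symbol. The start symbol is $[\square]$.

The unary matrix is nilpotent, and the intended values solve the equations, so they are the inside series. They lie in $\mathcal R(\mathbb P)$. Lemma 2 gives the remaining claims. ■

For rational parameters we can work over $K=\mathbb Q$ and compute $G_{\mathbb P}$. Enumerate $k$ and expressions for the $a^{-1}s_\kappa$. Lemmas 2 and 5 are effective, so each candidate identity is an equivalence of weighted automata in the frame $y$, and is decidable. The first successful candidate depends only on $\mathbb P$.

### 4.1. Parameters

We now show that the target is almost always transparent. Let $\Omega$ be the left $\mathbb X_0$-module of rows generated by the $\partial s$ with $s\in\mathcal R(\mathbb P)$. Since the $\partial a$ are the unit rows, $\Omega$ contains every row over $\mathbb X_0$.

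The next lemma detects membership in a subring through a tensor product, as in Sweedler (1975).

**Lemma 10** *If $\partial g\in\Omega$, then $g\in\mathcal R(\mathbb P)$.*

**Proof** Write $\mathcal S=\mathcal R(\mathbb P)$, and let $\partial g=\sum_k(d_k\square h_k)\partial s_k$ with $s_k\in\mathcal S$. Every series $h$ satisfies the telescoping identity $\sum_a(\partial_ah)(a\square-\square a)=h\square-\square h$. Hence
$$g\otimes1-1\otimes g=\sum_k\big(d_ks_k\otimes h_k-d_k\otimes s_kh_k\big).\tag{7}$$

Let $\mathcal L$ be the left $\mathcal S$-module generated by $1$, $g$ and the $h_k$. Choose generators $u_0=1,u_1,\dots,u_m$ with $m$ minimal. We claim that they are free.

Suppose $\sum_jc_ju_j=0$ with $c_j\in\mathcal S$ not all zero. Let $w$ be a shortest string in the support of any $c_j$. Then $\sum_j(w^{-1}c_j)u_j=0$. The new coefficients lie in $\mathcal S$, and at least one has nonzero constant term. If this happens for some $j>0$, then $u_j$ is redundant. If it happens only for $j=0$, the sum has nonzero constant term. Both are impossible.

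So there is an $\mathcal S$-linear map $\pi:\mathcal L\to\mathcal S$ with $\pi(1)=1$. Applying $d\otimes h\mapsto d\,\pi(h)$ to (7) gives $g=\pi(g)$. ■

Let $K_0$ be the field generated by the parameters of the unseparated nonterminals and the following ratios for $A\in V_0$: $\theta(A\to a)/(1-t_A)$ for lexical productions, and $\theta(A\to\alpha)/t_A$ for the others. Let $t$ be the list of nonzero $t_A$ with $A\in V_0$.

By the proof of Lemma 5, the $y$-coefficients of $\mathbb P$ and the $Q_A$ lie in $K_0$. We may therefore choose the matrices $\mu_i$ over $K_0$. Call an element of $\mathbb X$ *elementary* if it is a finite sum of terms $g\square h$, where $g\in\mathcal R(G)$ and $h$ has $y$-coefficients in $K_0$.

**Lemma 11** *Suppose $t$ is algebraically independent over $K_0$, and $K=K_0(t)$. Let $\zeta$ be a column over $\mathbb X$ such that $J\zeta$ and $(\partial^y\mathbb P)\zeta$ have elementary entries. Then $\zeta$ is over $\mathbb X_0$.*

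**Proof** Let $E$ have rows $\partial^yQ_A$ for $A\in V_0$, and zero rows elsewhere. Let $T$ be diagonal, with entries $t_A$ for $A\in V_0$ and zeros elsewhere. Since $\ell_A=y_A-t_AQ_A$, the matrix $I-TE$ is a scalar matrix times $J$. So $(I-TE)\zeta$ has elementary entries.

We first clear denominators in a division ring, a device familiar from Harju and Karhumäki (1991). Give the free group $\Gamma$ on $y$ a two-sided invariant order that compares total degree first. The series on $\Gamma$ with well-ordered support form a division ring $K((\Gamma))$ (Neumann, 1949). It contains $\mathbb A$, through $y$-expansions.

Let $\mathbb F=K_0((\Gamma))$. The members of $t$ are central, and comparing coefficients shows that they are algebraically independent over $\mathbb F$. The ring $\mathbb F[t]$ is a Noetherian domain, so it has a division ring of right fractions $\mathbb F(t)\subseteq K((\Gamma))$. This contains $K$ and $y$, and hence $\mathcal R(G)$. It also contains the $z$-coefficients of $\zeta$, since $J$ is invertible over $\mathcal R(G)\langle\langle z\rangle\rangle$.

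Let $\mathbb Y=\mathbb F\otimes_{K_0}K_0\langle\langle z\rangle\rangle$. This is a domain, being a subring of $\mathbb F\langle\langle z\rangle\rangle$, and it contains the entries of $E$ and $\partial^y\mathbb P$. Choose a nonzero common right denominator $d\in\mathbb F[t]$ for the finitely many left factors in our elementary entries. Then $\eta=\zeta d$ satisfies
$$(I-TE)\eta=\xi,\qquad(\partial^y\mathbb P)\eta=\xi',$$
with $\xi$ and $\xi'$ over $\mathbb Y[t]$. Embedding $\mathbb F(t)$ in iterated Laurent series in $t$, we obtain $\eta=\sum_j(TE)^j\xi$, a column over $\mathbb Y[[t]]$.

We claim that $\eta$ is polynomial in $t$. Fix a variable $t_A$. Let $\eta'$ be the coefficient in $\eta$ of a power of $t_A$ that exceeds the degrees of $\xi$ and $\xi'$. Let $T'$ be $T$ with $t_A$ replaced by zero.

The rows of the first equation other than row $A$ give $(I-T'E)\eta'=e_A\eta'_A$, where $e_A$ is the unit column. The second equation then gives
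$$\chi\,\eta'_A=0,\qquad\text{where }\ \chi=(\partial^y\mathbb P)(I-T'E)^{-1}e_A .$$
It remains to show that $\chi\ne0$.

Draw an edge from a new source vertex to $A'\in V_0$ if $y_{A'}$ occurs in $\mathbb P$, and from $A'$ to $A''$ if $y_{A''}$ occurs in $Q_{A'}$. These expansions describe rewriting that stops at $V_0$. Once the linear forms in $y$ are written out in terminals, their coefficients are sums of positive derivation weights, so no occurrence cancels. As $A$ is reachable in the grammar, it is reachable in this graph.

Take a shortest path to $A$, with intermediate vertices $A_1,\dots,A_m$. No other ordering of these vertices gives a path. So the coefficient of $t_{A_1}\cdots t_{A_m}$ in $\chi$ is a single product of nonzero elements of $\mathbb Y$, and $\chi\neq0$.

Since $\mathbb Y[[t]]$ is a domain, $\eta'_A=0$, and hence $\eta'=0$. This proves the claim. The $z$-coefficients of $\eta$ therefore span a finite-dimensional space over $K_0$, and so do those of $\zeta=\eta d^{-1}$. ■

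**Theorem 12** *For every scaffolded CFG $G$, one can compute a nonzero polynomial $\Delta_G$ in its free parameters such that the PCFG $G;\theta$ is transparent whenever $\Delta_G(\theta)\ne0$. For such $\theta$, every inside series of $G;\theta$ is a weighted regular expression over the terminals and the inside series of any weighted grammar for the same distribution.*

**Proof** First take algebraically independent free parameters and $K=\mathbb Q(\theta)$, so that Lemma 11 applies. Use the notation of Lemma 6. Let $\mathcal N$ be the hull of the span of all the rows $\lambda M_\alpha$, and write $\mathcal N=\{p:p\Xi=0\}$. By Lemmas 2 and 7(a), we can take $\Xi$ over $\mathcal R(G)$.

*Step 1: $\mathcal NH\subseteq\Omega$.* Let quotients act on the outer ends of contexts, so that
$$(a^{-1}\omega)(l\square r)=\omega(al\square r),\qquad(\omega a^{-1})(l\square r)=\omega(l\square ra).$$
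Then $a^{-1}\partial s=\partial(a^{-1}s)$, and
$$a^{-1}\big((g\square h)\omega\big)=\big((a^{-1}g)\square h\big)\omega+g(1)(\square h)(a^{-1}\omega).$$
So $\Omega$ is closed under left outer quotients, and symmetrically under right ones.

Write $a=\sum_ig_{ai}y_i$. The left quotient of $\omega$ by $z_i$ is then $\sum_a(\square g_{ai})(\omega a^{-1})$, so $\Omega$ is closed under this operation too. By (4), it sends $pH$ to $pM_iH$ for any row $p$ over $\mathbb A$.

Since $\lambda H=\partial\mathbb P\in\Omega$, every $\lambda M_\alpha H$ lies in $\Omega$. When $p(1)=0$ we also have $a^{-1}(pH)=(a^{-1}p)H$. So the inclusion extends to the hull.

*Step 2: the matrices $M_\alpha\Xi$ span a finite-dimensional space over $K$.* They are the $z$-coefficients of $Z=(I-M(z))^{-1}\Xi$, and $\lambda Z=0$. Put
$$Y=(I-\mu(z))^{-1}\Xi,\qquad\zeta=J^{-1}L\mu(z)Y .$$
We have $I-\mu(z)=(I-M(z))-BL\mu(z)$ and $(I-M(z))^{-1}B=WJ^{-1}$. Therefore
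$$Z=Y-W\zeta .$$
Multiplying by $\lambda$ gives $(\partial^y\mathbb P)\zeta=\lambda Y$, and by definition $J\zeta=L\mu(z)Y$. Both right hand sides have elementary entries. Lemma 11, applied to each column, puts $\zeta$ over $\mathbb X_0$. Hence $Z$ is over $\mathbb X_0$, as required.

*Step 3: transparency.* By Step 2, the rows of all the $M_\alpha$ span a finite-dimensional $K$-space modulo $\mathcal N$. Let $X$ consist of finitely many of them that span it, including the unit rows. Then $XM_i\equiv\nu_iX$ modulo $\mathcal N$, row by row, for some scalar matrices $\nu_i$.

By (4) and Step 1, the rows of $(I-\nu(z))XH$ lie in $\Omega$. The inverse of $I-\nu(z)$ has entries of the form $\square h$, which belong to $\mathbb X_0$. So the rows of $XH$, and in particular those of $H$, lie in $\Omega$.

Since $w_1=1$, these include the rows of $J^{-1}$, which by (2) are the $\partial y_i$. Lemma 10 gives $y_i\in\mathcal R(\mathbb P)$. Lemmas 2 and 5 now give $\mathcal R(G)=\mathcal R(\mathbb P)$.

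*Step 4: specialisation.* Each $F_A$ now has an expression in terminals and quotients of $\mathbb P$, with scalars in $\mathbb Q(\theta)$. We can find such expressions by enumeration, testing each as an equivalence of weighted automata over $\mathbb Q(\theta)$ in the frame $y$.

Let $\Delta_G$ be the product of the denominators of the scalars and the numerators of the constant terms of all inverted subexpressions. The coefficients of the inside series are rational functions with no poles at positive parameter values. So the identities survive evaluation at every $\theta$ with $\Delta_G(\theta)\neq0$. The last claim of the theorem follows from Lemma 2. ■

Steps 1 to 3 use only the independence of $t$. We can therefore fix all the ratios that define $K_0$, and the parameters of the unseparated nonterminals, in any scaffolded PCFG. The grammar is then transparent for almost every choice of the $t_A$.

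## 5. Algorithm

The learner knows $\Sigma$, but has no bound on the number of nonterminals or the length of productions. For each scaffolded CFG $G$ and each integer $j\ge1$, consider the parameter vectors whose entries are all at least $1/j$ and which satisfy $|\Delta_G(\theta)|\ge1/j$. List these compact sets effectively as $\Theta_1,\Theta_2,\dots$, each tagged with its grammar. We search the list in the manner of Horning (1969).

> **Data:** a sample of $m$ strings, with empirical distribution $\hat{\mathbb P}$
>
> **for** $i=1,\dots,m$ **do**
>
> &emsp;**if** some $G;\theta$ in $\Theta_i$ has $|\mathbb P_\theta(w)-\hat{\mathbb P}(w)|\le m^{-1/4}$ for all $|w|\le m$ **then return** such a $G;\theta$
>
> **return** the empty grammar

**Algorithm 1:** Selecting a transparent grammar.

Each test is a finite system of polynomial equations and inequalities over the reals. It can be decided, and an algebraic solution found when there is one (Tarski, 1951).

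**Theorem 13** *Let $G_*$ be a scaffolded CFG, and let $G_*;\theta_*$ define a probability distribution $\mathbb P$, with $\Delta_{G_*}(\theta_*)\ne0$. For all $\epsilon,\delta>0$ and all sufficiently large $m$, given $m$ independent samples from $\mathbb P$, the following holds with probability at least $1-\delta$. Algorithm 1 returns some $G;\theta$ such that $\theta$ is within $\epsilon$ of a vector $\theta'$ for which $G;\theta'$ is a recoding of $G_*;\theta_*$.*

**Proof** The target belongs to some $\Theta_{i_*}$. The expectation of $\sum_w(\hat{\mathbb P}(w)-\mathbb P(w))^2$ is at most $1/m$. So with probability at least $1-m^{-1/2}$, all empirical probabilities are within $m^{-1/4}$ of the true ones.

In that event, if $m\ge i_*$, the target passes the test. The output then belongs to the set $Z_m$ of points in $\Theta_1,\dots,\Theta_{i_*}$ that satisfy
$$|\mathbb P_\theta(w)-\mathbb P(w)|\le2m^{-1/4}\quad\text{for all }|w|\le m .$$

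The sets $Z_m$ are compact and decreasing. So for large $m$, every point of $Z_m$ is within $\epsilon$ of a point of their intersection with the same underlying grammar. Each point of the intersection generates $\mathbb P$, and is transparent by Theorem 12. The target is transparent too, so the two are recodings of each other. ■

## 6. The classes of grammars

A single anchor can support a whole grammar. Consider
$$S\to \mathit{NP}\ \mathit{VP},\qquad \mathit{VP}\to v\ \mathit{NP}\mid \mathit{VP}\ \mathit{PP},\qquad \mathit{PP}\to p\ \mathit{NP},$$
$$\mathit{NP}\to a\mid \mathit{NP}\ \mathit{PP}\mid \mathit{NP}\ c\ S .$$
This grammar is exponentially ambiguous, and only $\mathit{NP}$ is anchored. It is scaffolded, because the one recursion that avoids $\mathit{NP}$ is left-linear.

The class also contains grammars with no anchors. If $|V|\le|\Sigma|$, the CFG with all productions $A\to BC$ and $A\to a$ is scaffolded. Its language is $\Sigma^+$, so all the structure recovered by Theorem 12 comes from the probabilities.

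The exceptional set in Theorem 12 cannot be removed. Take $S\to A\mid B$ with equal probabilities, together with $A\to cAd\mid a$ and $B\to cBd\mid b$. The nonterminals $A$ and $B$ have exactly the same set of contexts. Nevertheless, if $t_A\ne t_B$, then
$$F_A=\frac{2}{t_A-t_B}\big(c^{-1}\mathbb Pd^{-1}-t_B\mathbb P\big).$$
If $t_A=t_B=t$, the same distribution is generated by $S\to cSd\mid a\mid b$, which has the frame $(\mathbb P,b,c,d)$. The series $F_B=(1-t)\sum_kt^kc^kbd^k$ has infinite rank in that frame. So $F_B\notin\mathcal R(\mathbb P)$, and the original grammar is not transparent.

Nor can recoding be strengthened to isomorphism. Start with $S\to AB$, $A\to a$, $B\to b$ and $C\to CC\mid c$. Add either $A\to AC$ or $B\to CB$, with probability $s$. Both grammars are anchored and in Chomsky normal form. For every choice of parameters, both generate
$$(1-s)\,a\,(1-sF_C)^{-1}\,b .$$
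They bracket $acb$ differently, and no learner can tell them apart.

For fully anchored grammars in Clark's format, the remaining freedom has a simple description. The inside series of the non-start nonterminals, together with the terminals other than one chosen anchor for each, form a frame. The productions and their weights can be read off the expansions of $\mathbb P$ and the anchors in that frame. Thus, for almost all parameters, the strings determine the algebra, and a choice of frame in it determines the trees.

## 7. Conclusion

Once every centre-embedding passes through a separated nonterminal, a stochastic context-free language has a least grammar, and for almost all parameters that grammar is the target, up to recoding. Neither local unambiguity nor completeness is needed for this. Those conditions supply something further, namely a choice of bracketing and an efficient way to compute it.

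Three limitations remain. At exceptional parameter values our canonical grammar may have negative weights. Our estimator has no bound on its sample size and no polynomial bound on its running time. Finally, we do not know whether Theorem 9 holds for every PCFG. Lemma 2 does, but the proof of Lemma 8 needs a frame in order to make the contents of the stack observable.
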